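# A short correctness proof of the 0M-M1 interval algorithm for bi-objective bi-dimensional binary knapsack problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cerqueus, Przybylski and Gandibleux showed that their 0M-M1 interval algorithm, run with a sufficiently small step $\epsilon$, computes the optimal convex surrogate upper bound set of a binary knapsack problem with two objectives and two constraints. This paper proves that result by a single covering argument: if some multiplier gave a bound set that no computed one weakly dominates, the algorithm would still have an interval to explore. The argument allows any order of exploration and needs only one solution per extreme point of each relaxation. The two finer statements of these authors on the multipliers found by the algorithm are then recovered under their convention that all extreme supported solutions are reported. Their enumerative algorithm also receives a short proof.

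*Keywords:* multiple objective programming, binary knapsack problem, surrogate relaxation, bound sets, correctness proof.

## 1. Introduction

### 1.1. Problem formulation

Consider $n$ items with positive integer profits $c_j^1,c_j^2$ and weights $w_{1j},w_{2j}$, and two positive integer capacities $\omega_1,\omega_2$. For $x\in\{0,1\}^n$, put

$$z_k(x)=\sum_{j=1}^n c_j^kx_j\quad(k=1,2),\qquad g_i(x)=\sum_{j=1}^n w_{ij}x_j-\omega_i\quad(i=1,2).$$

The bi-objective bi-dimensional binary knapsack problem is

$$\max\{z(x)=(z_1(x),z_2(x)) : g_1(x)\le0,\ g_2(x)\le0,\ x\in\{0,1\}^n\}.\qquad(2O2DKP)$$

We write $\mathbb R^2_{\geqq}$ for the nonnegative quadrant. The nondominated part of a set $B\subseteq\mathbb R^2$ is $B_N=\{y\in B:(y+\mathbb R^2_{\geqq})\cap B=\{y\}\}$.

### 1.2. Surrogate relaxation and bound sets

For a multiplier $u\in[0,1]$, the surrogate relaxation (Glover, 1965) has the feasible set

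$$X(u)=\{x\in\{0,1\}^n:u\,g_1(x)+(1-u)\,g_2(x)\le0\}.$$

We associate with it the polyhedron

$$P(u)=\operatorname{conv}z(X(u))-\mathbb R^2_{\geqq}.$$

The set $CSUB(u)=P(u)_N$ is an upper bound set in the sense of Ehrgott and Gandibleux (2007), called a *convex surrogate upper bound set*. We say that $CSUB(q)$ *weakly dominates* $CSUB(u)$ when $P(q)\subseteq P(u)$. Merging all these bounds gives the *optimal convex surrogate upper bound set*

$$OCSUB=\Big(\bigcap_{u\in[0,1]}P(u)\Big)_N.$$

### 1.3. Earlier work and purpose

Cerqueus et al. (2015) introduced the OCSUB and two exact algorithms for it, called *TotalEnumerative* and *0M-M1 interval*. Their main result is the correctness of the second one. Statement numbers and comparisons below refer to the 2014 preprint of their article; we know of no different proof.

Their proof has three stages. It classifies into nine patterns the intervals on which an unknown solution can be masked by known ones (their Proposition 5). It studies dominance around each critical multiplier, in order to single out the intervals that matter (their Lemma 3 and Propositions 7 and 8). It then shows, by two case analyses, that the algorithm discovers enough multipliers to visit those intervals (their Propositions 9 and 10).

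The proof given here needs none of these stages. It fixes an arbitrary multiplier and compares it with the nearest multiplier used on each side. No undiscovered solution has to be considered.

The starting observation is classical for one objective: an optimal solution of one surrogate relaxation rules out every multiplier for which it remains feasible. It underlies the two-constraint searches of Glover (1965) and Fréville and Plateau (1993), and the procedures of Banerjee (1971), Dyer (1980) and Karwan and Rardin (1984); see Müller et al. (2022) for an account. Lemma 1 below is its form for bound sets, and is close to Lemmas 1 and 3 of Cerqueus et al. The notions of stability interval, critical multiplier and 0M-M1 interval are also theirs. Our contribution is the covering argument of Lemma 3 and the proofs derived from it. No result of their article is used.

Section 2 gives the definitions and two elementary facts. The main result is Proposition 1, whose proof ends in Section 3.3. Section 3.4 recovers Propositions 9 and 10 of Cerqueus et al., and Section 4 treats the enumerative algorithm. These last two parts are not needed for the main result.

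## 2. CSUBs and lists of multipliers

### 2.1. Stability intervals and critical multipliers

Let $X_{SE1}(u)$ be the set of *extreme supported solutions*, that is, of those $x\in X(u)$ for which $z(x)$ is an extreme point of $P(u)$. *Solving* the relaxation at $u$ means finding a set $S(u)\subseteq X_{SE1}(u)$ with at least one solution for each extreme point, for instance by the method of Aneja and Nair (1979). A pointed polyhedron is generated by its extreme points and its recession cone, so

$$P(u)=\operatorname{conv}z(S(u))-\mathbb R^2_{\geqq}.\tag{1}$$

Cerqueus et al. work with $S(u)=X_{SE1}(u)$ (their Definition 6). Unless stated otherwise, we allow any choice of $S(u)$.

The *stability interval* of $x$ is $\{u\in[0,1]:x\in X(u)\}$. Since the surrogate constraint is affine in $u$, this set is empty, or $[0,1]$, or $[0,v]$ with $v<1$, or $[v,1]$ with $v>0$.

**Definition 1.** In the last two cases, $v$ is the *critical multiplier* of $x$. Its type is *0M* for the interval $[0,v]$, and *M1* for the interval $[v,1]$.

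Exchanging the two constraints replaces $u$ by $1-u$ and exchanges the two types. This is the symmetry invoked below.

**Lemma 1.** *Let $q,u\in[0,1]$ satisfy $P(q)\not\subseteq P(u)$. If $q<u$, some solution in $S(q)$ has a 0M multiplier in $[q,u)$. If $q>u$, some solution in $S(q)$ has an M1 multiplier in $(u,q]$.*

*Proof.* By (1), $S(q)\subseteq X(u)$ would imply $P(q)\subseteq P(u)$. Hence some solution in $S(q)$ has a stability interval that contains $q$ but not $u$. Its critical multiplier is the required one. □

### 2.2. Lists and 0M-M1 intervals

**Definition 2.** A *list* is a finite subset of $[0,1]$ in which each element is labelled 0M, M1 or both. By convention, it contains $0$ with the label 0M and $1$ with the label M1. A *0M-M1 interval* of a list is an open interval $(a,b)$ between two consecutive elements, where $a$ has the label 0M and $b$ has the label M1. A set $Q$ *explores* the list if each of these intervals contains a point of $Q$.

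**Lemma 2.** *If $a<b$ are elements of a list, with labels 0M and M1 respectively, then $(a,b)$ contains a 0M-M1 interval of the list.*

*Proof.* Among all such pairs in $[a,b]$, take one at minimum distance. An element strictly between its two members would, whatever its label, give a closer pair. □

For a finite set $Q\subseteq[0,1]$, let $L(Q)$ be the list formed by $0$, $1$ and the critical multipliers of the solutions in $\bigcup_{q\in Q}S(q)$, labelled with their types for these solutions. Define $L_{all}$ in the same way from $\bigcup_{u\in[0,1]}X_{SE1}(u)$. It is finite because there are finitely many solutions. Inclusions between lists are understood to preserve labels; in particular, $L(Q)\subseteq L_{all}$.

Throughout, $\epsilon>0$ is smaller than the distance between any two distinct elements of $L_{all}$, as in Cerqueus et al. Appendix A gives an explicit choice.

## 3. The 0M-M1 interval algorithm

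### 3.1. Dominance by a neighbouring multiplier

The *neighbours* of $u$ in a finite set $Q$ are the largest element of $Q\cap[0,u]$ and the smallest element of $Q\cap[u,1]$, when they exist.

**Lemma 3.** *Suppose that a finite set $Q\subseteq[0,1]$ explores a list $L\supseteq L(Q)$. Then every $u\in[0,1]$ has a neighbour $q$ in $Q$ with $P(q)\subseteq P(u)$. Consequently,*

$$\bigcap_{q\in Q}P(q)=\bigcap_{u\in[0,1]}P(u).$$

*Proof.* Suppose that $u$ has no such neighbour. In particular, $u\notin Q$.

If $u$ has a left neighbour $q$, Lemma 1 gives a 0M element $a$ of $L$ in $[q,u)$. Otherwise, put $a=0$. In both cases $Q$ does not meet $(a,u]$. Symmetrically, $L$ has an M1 element $b$, with $b>u$ or $b=1$, such that $Q$ does not meet $[u,b)$.

We have $a\le u\le b$, and $a=b$ would force $0=u=1$. Thus $a<b$, and by Lemma 2 the interval $(a,b)$ contains a 0M-M1 interval of $L$. But $(a,b)$ contains no point of $Q$, which contradicts the assumption that $Q$ explores $L$.

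Every $P(u)$ therefore contains $\bigcap_{q\in Q}P(q)$, and the equality follows. □

**Remark 1.** Take $L=L_{all}$, and let $Q$ consist of one arbitrary point from each of its 0M-M1 intervals. Lemma 3 shows that every CSUB is weakly dominated by the CSUB of one of these points. This is the reduction expressed by Proposition 8 of Cerqueus et al.

### 3.2. Statement of the algorithm

**Algorithm 1** (0M-M1 interval algorithm).

1. Solve the relaxation at $0$, and set $Q=\{0\}$.
2. While $L(Q)$ has a 0M-M1 interval $(a,b)$ with $a+\epsilon\notin Q$, choose any such interval, solve the relaxation at $a+\epsilon$, and add $a+\epsilon$ to $Q$.
3. Return $\big(\bigcap_{q\in Q}P(q)\big)_N$.

This is Algorithm 4 of Cerqueus et al., with two changes of bookkeeping. They record $a$ where we record $a+\epsilon$. They also store only the nondominated part $B_N$ of the current intersection $B$. This loses nothing, because $B=B_N-\mathbb R^2_{\geqq}$: for $y\in B$, maximizing the sum of the coordinates on the compact set $B\cap(y+\mathbb R^2_{\geqq})$ gives a point of $B_N$ above $y$.

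### 3.3. Correctness of the algorithm

**Proposition 1 (main result).** *For every order of exploration and every choice of the sets $S(u)$, Algorithm 1 terminates and returns the OCSUB. Moreover, every CSUB is weakly dominated by one that the algorithm computes.*

*Proof.* Each iteration uses a 0M element $a$ of $L_{all}$ that was not used before, so the algorithm terminates. At that moment, every 0M-M1 interval $(a,b)$ of $L(Q)$ satisfies $a+\epsilon\in Q$, and $a<a+\epsilon<b$ by the choice of $\epsilon$. Thus $Q$ explores $L(Q)$, and Lemma 3 gives both conclusions. □

**Example 1.** Consider the instance of Cerqueus et al. with

$$c^1=(10,7,20,7,8),\qquad c^2=(15,17,7,4,10),$$

$$w_1=(3,1,9,4,9),\qquad w_2=(13,11,2,1,7),\qquad(\omega_1,\omega_2)=(13,17).$$

The run that they report solves four relaxations.

| $q$ | $S(q)$ | Multipliers $u$ with $S(q)\subseteq X(u)$ |
|---|---|---|
| $0$ | $(1,0,1,1,0),\ (0,1,1,1,0)$ | $[0,\frac14]$ |
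| $\frac14+\epsilon$ | $(0,0,1,1,1),\ (0,1,1,1,0)$ | $[0,\frac7{16}]$ |
| $\frac7{16}+\epsilon$ | $(1,1,0,0,0),\ (0,1,1,1,0)$ | $[\frac7{16},\frac34]$ |
| $\frac34+\epsilon$ | $(1,0,1,0,0),\ (1,1,0,1,0)$ | $[\frac8{13},1]$ |

The intervals in the last column cover $[0,1]$. By (1), no further multiplier can improve the bound.

### 3.4. Multipliers found by the algorithm

We now recover the two finer statements through which Cerqueus et al. reach Proposition 1. In this subsection we adopt their convention $S(u)=X_{SE1}(u)$.

An extreme point of a convex set remains extreme in every convex subset that contains it. Hence

$$P(r)\subseteq P(t)\quad\Longrightarrow\quad X_{SE1}(t)\cap X(r)\subseteq X_{SE1}(r).\tag{2}$$

**Lemma 4.** *Assume that $S(u)=X_{SE1}(u)$ for all $u$, and that a finite set $Q\subseteq[0,1]$ explores $L(Q)$.*

*(i) For every 0M element $c$ of $L_{all}$, there is a 0M element $a\le c$ of $L(Q)$ with $Q\cap(a,c]=\emptyset$.*

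*(ii) For every M1 element $c$ of $L_{all}$, there is an M1 element $b\ge c$ of $L(Q)$ with $Q\cap[c,b)=\emptyset$.*

*Proof.* By symmetry, it suffices to prove (i). If $c=0$ or $Q\cap[0,c]=\emptyset$, take $a=0$. Otherwise, let $q=\max(Q\cap[0,c])$. Any 0M element of $L(Q)$ in $[q,c]$ can serve as $a$, so suppose that there is none.

By the definition of $L_{all}$, there are $t\le c$ and $x\in X_{SE1}(t)$ such that $x$ has stability interval $[0,c]$. Some $r\in Q$ with $r\le q$ satisfies $P(r)\subseteq P(t)$. Indeed, if $t\le q$, this follows from Lemma 3, since the neighbours of $t$ are at most $q$. If $t>q$, Lemma 1 and our supposition show that $r=q$ is suitable.

As $r\le c$, we have $x\in X(r)$, so $x\in S(r)$ by (2). Then $c$ itself is a 0M element of $L(Q)$, a contradiction. □

**Proposition 2.** *Assume that $S(u)=X_{SE1}(u)$ for all $u$. Let $Q$ be the final set of Algorithm 1, and let $(u_0,u_1)$ be a 0M-M1 interval of $L_{all}$. Then:*

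*(i) $u_0$ is a 0M element of $L(Q)$, and $u_0+\epsilon\in Q$;*

*(ii) $L(Q)$ has an M1 element $b>u_0$ such that $(u_0,b)$ contains no 0M element of $L_{all}$.*

*Proof.* Lemma 4 gives a 0M element $a\le u_0$ and an M1 element $b\ge u_1$ of $L(Q)$ such that $Q$ meets neither $(a,u_0]$ nor $[u_1,b)$. Since $Q$ explores $L(Q)$, it meets $(a,b)$ by Lemma 2. It therefore has a point in $(u_0,u_1)$.

This point is nonzero, so it equals $v+\epsilon$ for a 0M element $v$ of $L(Q)$. By the choice of $\epsilon$, $v$ is the largest element of $L_{all}$ below $v+\epsilon$. Thus $v=u_0$, which proves (i).

Suppose that $L_{all}$ has a 0M element $c\in(u_0,b)$. Then $c\ge u_1$. By Lemma 2, $(c,b)$ contains a 0M-M1 interval of $L_{all}$, and by (i) that interval meets $Q$. This contradicts $Q\cap[u_1,b)=\emptyset$ and proves (ii). □

Parts (i) and (ii) give Propositions 9 and 10 of Cerqueus et al., respectively.

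**Remark 2.** The convention on $S(u)$ cannot be dropped from Proposition 2. Take capacities $(3,3)$ and three items with weights $(2,2),(2,2),(4,2)$ and profits $(2,1),(1,2),(2,1)$. No two items fit together in any relaxation. The third item alone is an extreme supported solution on its stability interval $[0,\frac12]$, so $(\frac12,1)$ is a 0M-M1 interval of $L_{all}$. A solver that always reports only the first two single-item solutions never reveals the multiplier $\frac12$. By Proposition 1, the output is still the OCSUB.

## 4. The TotalEnumerative algorithm

The first part of this algorithm (Algorithm 2 of Cerqueus et al.) starts by solving the relaxations at $Q=\{0,1\}$. For each critical multiplier $v$ of a solution found, it adds $v+\epsilon$ to $Q$ if the type is 0M, or $v-\epsilon$ if the type is M1, and solves the new relaxation. It stops when nothing remains to be added, which happens because $L_{all}$ is finite. The second part solves finitely many further relaxations, and all computed CSUBs are merged.

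**Proposition 3.** *At the end of the first part, $\big(\bigcap_{q\in Q}P(q)\big)_N$ is the OCSUB. If $S(u)=X_{SE1}(u)$ for all $u$, then also $L(Q)=L_{all}$.*

*Proof.* Fix $t\in[0,1]$, and let $q=\max(Q\cap[0,t])$. If $P(q)\subseteq P(t)$, put $r=q$. Otherwise, by Lemma 1, a solution in $S(q)$ has a 0M multiplier $a\in[q,t)$, and we put $r=a+\epsilon\in Q$. In this second case, $a<t<r$ by the maximality of $q$, and $(a,r]$ contains no element of $L_{all}$. Lemma 1 then gives $P(r)\subseteq P(t)$. This inclusion thus holds in both cases, which proves the first assertion.

Now let $x\in X_{SE1}(t)$ have a 0M multiplier $c$. Then $c\ge t$ and $c\in L_{all}$, so $c\ge r$ in both cases. Hence $x\in X(r)$, and $x\in X_{SE1}(r)$ by (2). If $S(r)=X_{SE1}(r)$, it follows that $c$ is a 0M element of $L(Q)$. Since $t$ was arbitrary, all 0M elements of $L_{all}$ are found. The M1 elements follow by symmetry. □

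Merging further CSUBs cannot change the OCSUB, so the whole algorithm is correct. The second assertion is Proposition 6 of Cerqueus et al.

## 5. Conclusion

The correctness of the 0M-M1 interval algorithm follows directly from its stopping rule. If the bound at some multiplier were weakly dominated by the bound at neither neighbour, the solutions already found would exhibit an unexplored 0M-M1 interval.

The objectives enter this argument only through the implication $S(q)\subseteq X(u)\Rightarrow P(q)\subseteq P(u)$, which is why equivalent solutions need no separate treatment. The restriction to two constraints is used in an essential way, since it places the multipliers on a line.

## Appendix A. An admissible value of $\epsilon$

The following estimate is a cruder form of the one in the appendix of Cerqueus et al. Put

$$D=\sum_{i=1}^2\Big(\omega_i+\sum_{j=1}^n w_{ij}\Big).$$

The critical multiplier of $x$ equals $g_2(x)/(g_2(x)-g_1(x))$. It is therefore a fraction with a positive integer denominator at most $D$, as are $0$ and $1$. Two distinct fractions of this kind differ by at least $D^{-2}$. Every $\epsilon$ with $0<\epsilon<D^{-2}$ is thus admissible.
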